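# Sparsity of tight dual frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how sparse a tight dual of a given finite frame can be. For a generic frame of $(k+1)n$ vectors in $\mathbb R^n$, we show that the sparsest tight dual has exactly $n^2+n-1+t(n,k)$ non-zero entries. Here $t(n,k)$ is the Turán number, the least number of edges in a graph on $n$ vertices without $k+1$ independent vertices. For any number $m\ge 2n$ of real or complex frame vectors, we obtain bounds in terms of two consecutive Turán numbers. They show that, as the redundancy grows, tightness costs about $n^3/(2m)+O(n)$ additional entries. The upper bounds come from an explicit construction. The lower bounds rest on a Turán-type theorem for the dimension of families of orthogonal vectors with prescribed supports. Finally, we show that among all sufficiently large spectra of dual frames, the flat ones require the most entries.

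## 1 Introduction

A redundant frame of $m$ vectors in an $n$-dimensional space has infinitely many duals, and each of them reconstructs a signal from its frame coefficients. This freedom can be spent in different ways. A *sparse* dual makes the reconstruction cheap. A *tight* dual makes it perfectly conditioned, so that white noise in the coefficients produces a white reconstruction error.

Each property is well understood by itself. Krahmer, Kutyniok, and Lemvig [9] showed that the sparsest dual of a generic frame has $n^2$ non-zero entries, whatever the value of $m$. Extending a result of Massey, Ruiz, and Stojanoff [10], they also described the possible spectra of duals. In particular, every frame with $m\ge2n$ has tight duals with any sufficiently large frame bound. In this paper we ask for both properties at once: how many non-zero entries does a tight dual need?

Tightness imposes $n(n+1)/2-1$ equations on a real frame, so one might expect to pay this many entries in addition to $n^2$. This is correct for $m=2n$. For larger $m$ one can do better, because rows with disjoint supports are orthogonal at no cost. The answer therefore depends on the redundancy, and it is governed by Turán's theorem [11]. For a generic real frame with $m=(k+1)n$ we prove that the minimal number of entries is
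$$
n^2+n-1+t(n,k)=\Bigl(1+\frac1{2k}\Bigr)n^2+O(n).
$$
For general $m\ge 2n$ we locate the minimum between two consecutive such values, but we do not determine it in every case. For complex frames our bounds lose a further $(n-1)/2$ entries, and this loss disappears when a large frame bound is prescribed.

We are not aware of earlier bounds for this problem beyond the lower bound $n^2$ from [9]. Sparsest unit norm tight frames, without a duality constraint, are studied in [4]. Work on sparse generalized inverses, such as [7, 8], controls a norm of the inverse and does not prescribe its spectrum.

The main difficulty is that the orthogonality relations between sparse rows need not be independent, so counting equations proves nothing. For row orthogonal matrices, their independence is the *strong inner product property* of Curtis and Shader [5], who derive the corresponding count of zeros. At redundancy two we show that genericity forces this property. At higher redundancy it fails for the optimal duals, since they have rows with disjoint supports [5, Lemma 3.6]. We then work with the irreducible components of the set of orthogonal tuples with given supports. For the variety without support constraints, see [3].

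Section 2 fixes notation and collects the facts we need. Section 3 contains the construction and the matching lower bound. Section 4 treats duals with a prescribed spectrum.

## 2 Setup and preliminaries

### 2.1 Frames and tight duals

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, let $\kappa=\dim_{\mathbb R}\mathbb K$, and write $[m]=\{1,\dots,m\}$. A *frame* is a matrix $\Phi\in\mathbb K^{n\times m}$ of rank $n$. Its *spectrum* consists of the eigenvalues of $S=\Phi\Phi^*$, and its *frame bounds* $A\le B$ are the smallest and the largest of them. It is in *general position* if any $n$ columns are linearly independent. We write $\Phi_C$ for the submatrix with columns in $C$, and $\|\cdot\|_0$ for the number of non-zero entries.

**Definition 2.1.** A frame $\Psi\in\mathbb K^{n\times m}$ is a *dual* of $\Phi$ if $\Phi\Psi^*=I_n$. It is *tight* with frame bound $c$ if $\Psi\Psi^*=cI_n$. We set
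$$
\tau(\Phi)=\min\{\|\Psi\|_0:\ \Psi\text{ is a tight dual of }\Phi\},
$$
with $\tau(\Phi)=\infty$ if there is no tight dual.

Thus the columns $y_1,\dots,y_n$ of $\Psi^*$ must solve $\Phi y_j=e_j$, and tightness means that they are orthogonal and of equal length.

### 2.2 Turán numbers

Write $s=p_1+\dots+p_k$ with non-negative integers that differ by at most one, and put
$$
t(s,k)=\sum_{b=1}^k\binom{p_b}2 .
$$
By Turán's theorem, this is the least number of edges in a graph on $s$ vertices without $k+1$ independent vertices. We only use the elementary relations
$$
t(s,k)-t(s-1,k)=\lceil s/k\rceil-1,\qquad t(kh,k)=k\binom h2,\qquad t(s,k)=\frac{s^2}{2k}+O(s). \tag{2.1}
$$

### 2.3 Semialgebraic sets

Complex matrices are regarded as points of a real vector space. The symbol $\dim$ always denotes real dimension, and algebraic sets are real algebraic sets. A property holds for *generic* $\Phi$ if it holds outside the zero set of a non-zero real polynomial, and hence on an open dense set of full measure. Generic frames are in general position.

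A *Nash manifold* is a semialgebraic smooth submanifold. We use the following standard facts [2, Chapters 2, 8, 9].

- **(F1)** Every semialgebraic set is a finite disjoint union of connected Nash manifolds. Polynomial images of semialgebraic sets are semialgebraic.
- **(F2)** A semialgebraic set has the same dimension as its Zariski closure. A proper algebraic subset of an irreducible algebraic set has smaller dimension.
- **(F3)** A polynomial image of a connected Nash manifold, or of an irreducible algebraic set, has irreducible Zariski closure.
- **(F4)** If all fibres of a polynomial map $f$ on a semialgebraic set $M$ have dimension at most $e$, then $\dim M\le\dim f(M)+e$. If $M$ is a Nash manifold, then $\dim f(M)$ is at least the rank of the differential of $f|_M$ at any point.
- **(F5)** The critical values of a polynomial map from a Nash manifold to $\mathbb R^N$ lie in the zero set of a non-zero polynomial.

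## 3 Sparsity of tight duals

A small example shows how additional frame vectors can lead to sparser tight duals.

**Example 1.** Let
$$
\Phi=\begin{bmatrix}1&1&1&1\\1&2&3&4\end{bmatrix},\qquad
\Psi=\begin{bmatrix}2&-1&0&0\\ \theta&2\theta&-1-7\theta&1+4\theta\end{bmatrix}.
$$
For every $\theta$, the matrix $\Psi$ is a dual with orthogonal rows. It is tight if $70\theta^2+22\theta=3$, and it then has six non-zero entries. If we append the vector $(1,5)^T$ to $\Phi$, the rows can avoid each other:
$$
\begin{bmatrix}2&-1&0&0&0\\0&0&\frac{\sqrt3-1}2&-\sqrt3&\frac{\sqrt3+1}2\end{bmatrix}
$$
is a tight dual with five non-zero entries. We will see that six and five are the generic minima for these two sizes.

### 3.1 An upper bound

We construct duals one row at a time. Zeros are created by greedy removal of columns, a technique from [6], see also [1]. For a matrix $E$ of full row rank and a fixed vector $v$, let $\mu(E)=\min\{\|y\|^2:Ey=v\}$.

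**Lemma 3.1.** *Suppose $E$ has full row rank and $r\ge1$ more columns than rows.*

*(i) One can remove a column so that the remaining matrix $E'$ has full row rank and $\mu(E')\le(1+1/r)\mu(E)$.*

*(ii) If $E$ is in general position, one can also remove a column so that $\mu(E')\ge(1+1/r)\mu(E)$.*

*Proof.* Let $y$ be the shortest solution and $Q$ the orthogonal projection onto $\ker E$. Removing column $i$ preserves the rank exactly when $Q_{ii}>0$. Every solution has the form $y+z$ with $z\in\ker E$, where $z\perp y$ and $z_i=\langle z,Qe_i\rangle$. Minimizing $\|z\|$ subject to $z_i=-y_i$ gives
$$
\mu(E')=\mu(E)+|y_i|^2/Q_{ii}.
$$
Since $\sum_i|y_i|^2=\mu(E)$ and $\sum_iQ_{ii}=r$, the smallest of these quotients is at most $\mu(E)/r$. In general position all $Q_{ii}$ are positive, so the largest is at least $\mu(E)/r$. ∎

**Lemma 3.2.** *Let $F\in\mathbb K^{n\times(n+p)}$ be a frame, let $j_1,\dots,j_p\in[n]$, and put $g=\max_\ell[(FF^*)^{-1}]_{j_\ell j_\ell}$. For any $\lambda_1,\dots,\lambda_p\ge pg$ there are mutually orthogonal vectors $y_1,\dots,y_p$ with*
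$$
Fy_\ell=e_{j_\ell},\qquad\|y_\ell\|^2=\lambda_\ell,\qquad\|y_\ell\|_0\le n+\ell .
$$
*Any vector satisfying these conditions for $\ell=1$ may be chosen as $y_1$.*

*Proof.* Suppose $y_1,\dots,y_{\ell-1}$ have been found, and put $r=p-\ell+1$. Let $\Pi$ be the projection onto their orthogonal complement. By the Cauchy–Schwarz inequality, $e_{j_i}e_{j_i}^*\preceq gFF^*$. Hence
$$
F\Pi F^*=FF^*-\sum_{i<\ell}\lambda_i^{-1}e_{j_i}e_{j_i}^*\succeq\frac rp\,FF^*.
$$
Therefore the system
$$
Fy=e_{j_\ell},\qquad y_i^*y=0\quad(i<\ell)
$$
has full row rank $n+\ell-1$. Its shortest solution has squared norm $e_{j_\ell}^*(F\Pi F^*)^{-1}e_{j_\ell}\le pg/r$.

Apply Lemma 3.1(i) $r-1$ times. This leaves $n+\ell$ columns, on which the solutions form an affine line. The line contains a point of squared norm at most
$$
\frac{pg}r\prod_{u=2}^r\Bigl(1+\frac1u\Bigr)=\frac{r+1}{2r}\,pg\le\lambda_\ell .
$$
So it also contains a point $y_\ell$ of squared norm exactly $\lambda_\ell$. ∎

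**Theorem 3.3.** *Let $1\le k\le n$ and $m\ge(k+1)n$, and let $\Phi\in\mathbb K^{n\times m}$ be in general position.*

*(i) There is $c_0>0$ such that, for all $\lambda_1,\dots,\lambda_n\ge c_0$, some dual $\Psi$ satisfies $\Psi\Psi^*=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\|\Psi\|_0\le n^2+n+t(n,k)$.*

*(ii) We have $\tau(\Phi)\le n^2+n-1+t(n,k)$.*

*Proof.* Partition $[n]$ into sets $J_1,\dots,J_k$ whose sizes $p_b$ differ by at most one. Choose disjoint sets $C_b\subset[m]$ with $|C_b|=n+p_b$. This requires $(k+1)n$ columns. Put
$$
g_b=\max_{j\in J_b}\,[(\Phi_{C_b}\Phi_{C_b}^*)^{-1}]_{jj},\qquad c_0=\max_b\,p_bg_b .
$$
Apply Lemma 3.2 to each $\Phi_{C_b}$ with the indices in $J_b$, and extend the resulting vectors by zero. Vectors from different blocks have disjoint supports, so all $n$ vectors are orthogonal. They are the columns of $\Psi^*$ for a dual $\Psi$ with
$$
\|\Psi\|_0\le\sum_{b=1}^k\sum_{\ell=1}^{p_b}(n+\ell)=n^2+n+t(n,k).
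$$
This proves (i).

For (ii), choose a block $b$ with $p_bg_b=c_0$ and an index $j\in J_b$ attaining $g_b$. Applying Lemma 3.1(ii) $p_b$ times gives a solution of $\Phi_{C_b}y=e_j$ with
$$
\|y\|_0\le n,\qquad c:=\|y\|^2\ge(p_b+1)g_b>c_0 .
$$
Repeat the construction with all $\lambda_i=c$, and use $y$ as the first vector of block $b$. This saves one entry. ∎

### 3.2 Orthogonal rows with prescribed supports

Let $\mathcal P=(P_1,\dots,P_s)$ be a list of subsets of $[m]$. Denote by $O(\mathcal P)$ the algebraic set of matrices in $\mathbb K^{s\times m}$ with mutually orthogonal rows, the $j$th row being supported in $P_j$. Zero rows are allowed. For $J\subset[s]$, let $\pi_J$ be the projection onto the rows in $J$.

It is tempting to charge one equation to each pair of intersecting supports and then quote Turán's theorem. But these equations can be highly dependent. Take two groups of $p$ rows that live on disjoint sets of columns, each group having a column without zeros. A plane rotation of these two columns preserves orthogonality and creates $p^2$ intersecting pairs, while it adds only $2p$ entries. The next result shows that the Turán bound holds nevertheless.

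**Proposition 3.4.** *Let $k\ge2$, and let $d>\delta\ge0$ be real numbers with $m<(k+1)d-\delta$. Suppose $V\subset O(\mathcal P)$ is an irreducible algebraic set such that*
$$
\dim\pi_J(V)\ge\kappa\,(d|J|-\delta)\qquad\text{for all non-empty }J\subset[s]. \tag{3.1}
$$
*Then*
$$
\sum_{j=1}^s|P_j|-\frac{\dim V}\kappa\ \ge\ t(s,k).
$$

*Proof.* We use induction on $s$. For $s\le k$ we have $t(s,k)=0$ and there is nothing to prove, so let $s>k$. Enlarging $V$ preserves (3.1) and can only decrease the left-hand side. We may therefore assume that $V$ is an irreducible component of $O(\mathcal P)$.

Write $w_j=|P_j|$, order the rows so that $w_1\ge\dots\ge w_s$, and put
$$
\gamma(J)=\sum_{j\in J}w_j-\frac{\dim\pi_J(V)}\kappa .
$$
By (F4), $\gamma$ is non-decreasing under inclusion. By (F2) and (F3), the induction hypothesis applies to the Zariski closure of $\pi_J(V)$ whenever $J$ is a non-empty proper subset of $[s]$. For such $J$ we obtain
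$$
\gamma(J)\ge t(|J|,k). \tag{3.2}
$$

Let $V^\circ$ be the set of $X\in V$ that lie on no other component of $O(\mathcal P)$, and at which every submatrix has its largest possible rank on $V$. Its complement in $V$ is a proper algebraic subset, so $\dim V^\circ=\dim V$. By (3.1) no row vanishes identically on $V$. Hence matrices in $V^\circ$ have no zero row.

For $X\in V^\circ$ with rows $x^1,\dots,x^s$, define
$$
\rho_j=\operatorname{rank}X_{P_j},\qquad N_j=\{z:\ \operatorname{supp}z\subset P_j,\ z\perp x^1,\dots,x^s\}.
$$
The number $\rho_j$ does not depend on $X\in V^\circ$, and $N_j$ has dimension $w_j-\rho_j$ over $\mathbb K$. Put $h=\lceil s/k\rceil-1$, so that $h\ge1$ and $kh<s$. As in the classical proof of Turán's theorem, we either delete a vertex of large degree or find a large independent set. The role of the degree is played by $\rho_j-1$.

*Case 1: $\rho_j\ge h+1$ for some $j$.* The vectors supported in $P_j$ and orthogonal to all rows other than $x^j$ form the space $N_j\oplus\mathbb Kx^j$. So the fibres of $\pi_{[s]\setminus\{j\}}$ on $V^\circ$ have dimension at most $\kappa(w_j-\rho_j+1)$. By (F4), (3.2), and (2.1),
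$$
\gamma([s])\ge\gamma([s]\setminus\{j\})+\rho_j-1\ge t(s-1,k)+h=t(s,k),
$$
which is the assertion.

*Case 2: $\rho_j\le h$ for all $j$.* We show that this cannot happen. Fix $X\in V^\circ$. For each $j$, choose $R_j\subset[s]$ indexing a basis among the rows of $X_{P_j}$. Then $|R_j|\le h$. Also $j\in R_j$, since row $j$ of $X_{P_j}$ is non-zero and orthogonal to the other rows. We claim that
$$
N_i\perp N_j\qquad\text{whenever }i\notin R_j. \tag{3.3}
$$

To see this, let $z\in N_i$. Replacing $x^i$ by $x^i+\theta z$, $\theta\in\mathbb R$, produces a line in $O(\mathcal P)$ through $X$. A line is irreducible, and $V$ is the only component through $X$, so the line lies in $V$. Along it, the columns in $P_j$ therefore have rank at most $\rho_j$, while the rows in $R_j$ do not change. It follows that the restriction of $z$ to $P_j$ lies in the span of the restrictions of these rows. That span is orthogonal to $N_j$, which proves (3.3).

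Now put $j_0=1$. For $b=1,\dots,k$, let $j_b$ be the smallest index outside $R_{j_0}\cup\dots\cup R_{j_{b-1}}$. Then $j_b\le bh+1\le s$. By (3.3), the spaces $N_{j_0},\dots,N_{j_k}$ are mutually orthogonal. They are also orthogonal to the $s$ rows of $X$. Consequently,
$$
m-s\ \ge\ \sum_{b=0}^k(w_{j_b}-\rho_{j_b})\ \ge\ \sum_{b=0}^kw_{bh+1}-(k+1)h. \tag{3.4}
$$

It remains to show that these supports are too large. Since $kh<s$, we have $\gamma([kh+1])\ge\gamma([kh])\ge k\binom h2$. Together with (3.1) this gives
$$
\sum_{j=1}^{kh+1}w_j\ge d(kh+1)-\delta+k\binom h2 .
$$
Also $w_{kh+1}\ge d-\delta$ by (3.1). As the $w_j$ are non-increasing,
$$
h\sum_{b=0}^kw_{bh+1}\ \ge\ \sum_{j=1}^{kh+1}w_j+(h-1)w_{kh+1}\ \ge\ h\Bigl((k+1)d-\delta+\frac{k(h-1)}2\Bigr).
$$
Inserting this into (3.4) and using $s\ge kh+1$, we arrive at
$$
m\ge(k+1)d-\delta+\Bigl(\frac k2-1\Bigr)(h-1).
$$
Since $k\ge2$, this contradicts the assumption on $m$. ∎

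The last step fails for $k=1$. We cover that case by a different argument, under a stronger hypothesis on a tangent space. Let $\mathcal D$ denote the space of diagonal matrices in $\mathbb K^{n\times n}$.

**Proposition 3.5.** *Let $k\ge1$, $d>\delta\ge0$, and $m<(k+1)d-\delta$. Let $\mathcal P=(P_1,\dots,P_n)$, let $M\subset O(\mathcal P)$ be a connected Nash manifold, and let $X\in M$. Put $T=T_XM+\mathcal DX$, where $T_XM$ is the tangent space. Suppose that*
$$
\dim GT\ge\kappa\,(d\operatorname{rank}G-\delta) \tag{3.5}
$$
*for every non-zero matrix $G$ over $\mathbb K$ with $n$ columns. Then*
$$
\sum_{j=1}^n|P_j|\ge dn-\delta+t(n,k).
$$

*Proof.* The map $(D,X')\mapsto DX'$ sends $\mathcal D\times M$ into $O(\mathcal P)$, and its differential at $(I_n,X)$ has range $T$.

Suppose first that $k\ge2$, and let $V$ be the Zariski closure of the image of this map. It is irreducible by (F3). Condition (3.1) follows from (F4) and (3.5), with $G$ a coordinate projection. Proposition 3.4 and $\dim V\ge\kappa(dn-\delta)$ give the result.

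Now let $k=1$. Let $L$ be the space of all matrices whose $j$th row is supported in $P_j$ for every $j$. Let $\mathcal H$ be the real space of self-adjoint $n\times n$ matrices with zero diagonal. Consider the real-linear map $L\to\mathcal H$ that sends $W$ to the off-diagonal part of $WX^*+XW^*$. Its kernel contains $T$. If the map is onto, then
$$
\kappa\sum_j|P_j|=\dim L\ge\dim T+\dim\mathcal H\ge\kappa\Bigl(dn-\delta+\binom n2\Bigr),
$$
as required.

Suppose it is not onto. Then some non-zero $Y\in\mathcal H$ satisfies
$$
\operatorname{tr}\bigl(Y(WX^*+XW^*)\bigr)=0\qquad\text{for all }W\in L. \tag{3.6}
$$
Each $W\in T$ is the velocity at $\theta=0$ of a smooth curve $X(\theta)$ in $O(\mathcal P)$ with $X(0)=X$. Since $X(\theta)X(\theta)^*$ is diagonal, $\operatorname{tr}(YX(\theta)X(\theta)^*)=0$ for all $\theta$. Differentiate twice and apply (3.6) to $X''(0)\in L$. This gives
$$
\operatorname{tr}(W^*YW)=0\qquad\text{for all }W\in T.
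$$

The matrix $Y$ is non-zero, self-adjoint, and has trace zero, so $u=\operatorname{rank}Y\ge2$. Write $Y=G^*\Sigma G$, where $G\in\mathbb K^{u\times n}$ has rank $u$ and $\Sigma$ is diagonal with entries $\pm1$. The real quadratic form $Z\mapsto\operatorname{tr}(Z^*\Sigma Z)$ on $\mathbb K^{u\times m}$ is non-degenerate and vanishes on $GT$. Hence $\dim GT\le\kappa um/2$. By (3.5),
$$
m\ge2d-2\delta/u\ge2d-\delta,
$$
a contradiction. ∎

### 3.3 The minimal sparsity for generic frames

Genericity of $\Phi$ enters through the following instance of Sard's theorem.

**Lemma 3.6.** *Let $M\subset\mathbb K^{n\times m}$ be a Nash manifold of matrices of rank $n$, and fix $H\in\mathbb K^{n\times n}$. For generic $\Phi$ and every $X\in M$ with $X\Phi^*=H$, the map $W\mapsto W\Phi^*$ sends $T_XM$ onto $\mathbb K^{n\times n}$.*

*Proof.* For $X\in M$, the map $\Xi\mapsto X\Xi^*$ sends $\mathbb K^{n\times m}$ onto $\mathbb K^{n\times n}$. Thus
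$$
\Gamma=\{(X,\Phi)\in M\times\mathbb K^{n\times m}:X\Phi^*=H\}
$$
is a Nash manifold. Its tangent vectors are the pairs $(W,\Xi)$ with $W\in T_XM$ and $W\Phi^*+X\Xi^*=0$. By (F5), a generic $\Phi$ is a regular value of the projection from $\Gamma$ to the second factor. For such $\Phi$, every $\Xi$ admits some $W\in T_XM$ with $W\Phi^*=-X\Xi^*$. The right-hand side ranges over all of $\mathbb K^{n\times n}$. ∎

**Theorem 3.7.** *Let $k\ge1$ and $n\le m<(k+1)n+k/\kappa$. For generic $\Phi\in\mathbb K^{n\times m}$,*
$$
\tau(\Phi)\ge n^2+\frac{n-1}\kappa+t(n,k).
$$

*Proof.* For each of the finitely many lists $\mathcal P=(P_1,\dots,P_n)$, partition the set of tight frames in $O(\mathcal P)$ into finitely many connected Nash manifolds. A generic $\Phi$ satisfies the conclusion of Lemma 3.6, with $H=I_n$, for all of these manifolds at once.

Let $\Psi$ be a tight dual of such a $\Phi$, with frame bound $c$. Let $\mathcal P$ be the list of its row supports, let $M$ be the manifold containing $\Psi$, and put $T=T_\Psi M+\mathcal D\Psi$. We verify (3.5). Let $G$ have rank $u\ge1$. By Lemma 3.6,
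$$
\dim G\,T_\Psi M\ge\dim G\,\mathbb K^{n\times n}=\kappa nu .
$$

Consider the real-linear map
$$
\omega(Z)=Z\Psi^*G^*+G\Psi Z^*
$$
on $GT$. Since $M$ consists of tight frames, $W\Psi^*+\Psi W^*$ is a real multiple of $I_n$ for every $W\in T_\Psi M$. So $\omega$ sends $G\,T_\Psi M$ into $\mathbb R\,GG^*$, and therefore $\dim\ker\omega\ge\kappa nu-1$.

On the other hand, $\omega(GD\Psi)=2c\,GDG^*$ for real diagonal $D$. Thus the range of $\omega$ contains $gg^*$ for every column $g$ of $G$. Linearly independent columns give linearly independent matrices $gg^*$, so the range has dimension at least $u$. Altogether,
$$
\dim GT\ge\kappa nu+u-1 .
$$
This is (3.5) with $d=n+1/\kappa$ and $\delta=1/\kappa$. For these values $(k+1)d-\delta=(k+1)n+k/\kappa$, and Proposition 3.5 completes the proof. ∎

For real frames, the bounds of Theorems 3.3 and 3.7 coincide. This gives our main result.

**Theorem 3.8.** *Let $1\le k\le n$ and $(k+1)n\le m<(k+1)n+k$. For generic $\Phi\in\mathbb R^{n\times m}$,*
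$$
\tau(\Phi)=n^2+n-1+t(n,k).
$$

The same two theorems apply to every $m\ge2n$ and to both fields.

**Corollary 3.9.** *Let $m\ge2n$ and $k=\lfloor m/n\rfloor-1$. For generic $\Phi\in\mathbb K^{n\times m}$,*
$$
n^2+\frac{n-1}\kappa+t(n,k+1)\ \le\ \tau(\Phi)\ \le\ n^2+n-1+t(n,k).
$$
*In particular, with absolute implied constants,*
$$
\tau(\Phi)=n^2+\frac{n^3}{2m}\Bigl(1+O\Bigl(\frac nm\Bigr)\Bigr)+O(n).
$$

*Proof.* Apply Theorem 3.7 with $k+1$ and Theorem 3.3 with $\min\{k,n\}$. Then use (2.1). ∎

We can also say exactly when further frame vectors stop helping.

**Corollary 3.10.** *Let $n\ge2$. A generic $\Phi\in\mathbb R^{n\times m}$ satisfies $\tau(\Phi)\ge n^2+n-1$, with equality if and only if $m\ge n^2+n-1$.*

*Proof.* The inequality is Theorem 3.7 for large $k$. If $m<n^2+n-1$, that theorem applies with $k=n-1$. Since $t(n,n-1)=1$, the inequality is then strict.

Now let $m\ge n^2+n-1$. There are finitely many $y$ with $\|y\|_0\le n$ and $\Phi y\in\{e_1,\dots,e_n\}$. Choose a longest one, say with $\Phi y=e_j$, and put $c=\|y\|^2$. Assign to each $i\ne j$ its own set of $n+1$ columns outside the support of $y$. On this set the solutions of $\Phi y_i=e_i$ form a line. The line contains a point with at most $n$ non-zero entries, whose squared norm is at most $c$. Hence it contains a point of squared norm $c$. The resulting dual is tight and has at most $n+(n-1)(n+1)$ non-zero entries. ∎

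**Remark 1.** The gain from redundancy depends on genericity. For $k=1$, the proof of Theorem 3.3(i) only needs $2n$ columns that span $\mathbb K^n$. So *every* frame with $m\ge2n$ satisfies $\tau(\Phi)\le n^2+n(n+1)/2$.

For real frames this is sharp up to one entry, however large $m$ is. Let $\Phi=[F\ \ 0]$ with a generic $F\in\mathbb R^{n\times n}$. Its tight duals are the matrices $[F^{-T}\ \ W]$ with $cI_n-WW^T=(FF^T)^{-1}$. The first block has no zero entry. The number $c$ and the non-zero entries of $W$ must parametrize a generic positive definite matrix, so $\|W\|_0+1\ge n(n+1)/2$.

## 4 Sparsity of duals with prescribed spectrum

So far we have been free to choose the frame bound. We now prescribe the whole spectrum. If the eigenvalues are large, the flat spectra turn out to be the most expensive ones. Their cost is the same over both fields, and it does not drop when tightness is slightly relaxed.

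**Theorem 4.1.** *Let $1\le k\le n$ and $(k+1)n\le m<(k+1)(n+1)$, and put $N=n^2+n+t(n,k)$. For generic $\Phi\in\mathbb K^{n\times m}$ there are $c_1,\varepsilon>0$ with the following properties.*

*(i) Any $n$ numbers in $[c_1,\infty)$ form the spectrum of a dual with at most $N$ non-zero entries.*

*(ii) Every dual whose spectrum lies in an interval $[c,(1+\varepsilon)c]$ with $c\ge c_1$ has at least $N$ non-zero entries.*

*In particular, for each $c\ge c_1$ the sparsest tight dual with frame bound $c$ has exactly $N$ non-zero entries.*

*Proof.* Part (i) is Theorem 3.3(i). For (ii), we first show that, for generic $\Phi$,
$$
XX^*=I_n\ \text{ and }\ X\Phi^*=0\quad\Longrightarrow\quad\|X\|_0\ge N. \tag{4.1}
$$
Partition each set $\{X\in O(\mathcal P):XX^*=I_n\}$ into finitely many connected Nash manifolds, and apply Lemma 3.6 with $H=0$ to all of them. Given $X$ as in (4.1), let $\mathcal P$ be the list of its row supports and $M$ the manifold containing $X$. Put $T=T_XM+\mathcal DX$.

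If $G$ has rank $u\ge1$, the map $Z\mapsto Z\Phi^*$ on $GT$ has a range of dimension $\kappa nu$. Its kernel contains $G\mathcal DX$. This space has dimension at least $\kappa u$, because $X$ has rank $n$ and $G$ has at least $u$ non-zero columns. Hence (3.5) holds with $d=n+1$ and $\delta=0$, and Proposition 3.5 yields (4.1).

Suppose now that (ii) fails for all $c_1$ and $\varepsilon$. Then there are duals $\Psi_i$ with $\|\Psi_i\|_0<N$ whose frame bounds satisfy $A_i\to\infty$ and $B_i/A_i\to1$. A subsequence of $\Psi_i/\sqrt{A_i}$ converges to a matrix $X$ with $XX^*=I_n$, $X\Phi^*=0$, and $\|X\|_0<N$. This contradicts (4.1). ∎

**Remark 2.** Neither a lower threshold for the frame bound nor the assumption $m\ge2n$ can be dispensed with. For any dual $\Psi$, the matrix $W=\Psi-S^{-1}\Phi$ satisfies $W\Phi^*=0$, and therefore
$$
\Psi\Psi^*=S^{-1}+WW^*,\qquad\operatorname{rank}W\le m-n .
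$$
If $\Psi$ is tight with the smallest possible frame bound $1/A$, then $\|W\|^2=1/A-1/B$ in the operator norm. So if $\Phi$ is close enough to a tight frame without zero entries, then $\Psi$ has no zero entry at all.

For $m=2n-1$, the rank condition forces the frame bound $1/A$. Hence $\tau(\Phi)=nm=2n^2-n$ on a non-empty open set of frames. One more frame vector brings the value down to at most $(3n^2+n)/2$ for every frame.

We close by listing the values in one dimension.

**Example 2.** A generic frame for $\mathbb R^6$ has sparsest duals with $36$ non-zero entries [9]. For tight duals, Theorem 3.8 and Corollary 3.10 give the following values.

| $m$ | 12 | 18–19 | 24–26 | 30–33 | 36–40 | $\ge41$ |
|---|---|---|---|---|---|---|
| $\tau(\Phi)$ | 56 | 47 | 44 | 43 | 42 | 41 |

For $m\ge12$ between two listed ranges, $\tau(\Phi)$ lies between the two neighbouring values. For $m=11$, it equals $66$ on an open set of frames.

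## References

[1] H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, *SIAM J. Matrix Anal. Appl.* 34 (2013).

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[3] L. Casabella and A. Sammartano, The variety of orthogonal frames, arXiv:2512.25058.

[4] P. G. Casazza, A. Heinecke, F. Krahmer, and G. Kutyniok, Optimally sparse frames, *IEEE Trans. Inform. Theory* 57 (2011); arXiv:1009.3663.

[5] B. A. Curtis and B. L. Shader, Sign patterns of orthogonal matrices and the strong inner product property, *Linear Algebra Appl.* 592 (2020); arXiv:1907.09982.

[6] F. R. de Hoog and R. M. M. Mattheij, Subset selection for matrices, *Linear Algebra Appl.* 422 (2007).

[7] I. Dokmanić and R. Gribonval, Concentration of the Frobenius norm of generalized matrix inverses, *SIAM J. Matrix Anal. Appl.* 40 (2019); arXiv:1810.07921.

[8] M. Fampa and J. Lee, Row-sparse ah-symmetric reflexive generalized inverses with a few extra rows: local search with approximation guarantees, arXiv:2611.09719.

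[9] F. Krahmer, G. Kutyniok, and J. Lemvig, Sparsity and spectral properties of dual frames, *Linear Algebra Appl.* 439 (2013); arXiv:1204.5062.

[10] P. G. Massey, M. A. Ruiz, and D. Stojanoff, Optimal dual frames and frame completions for majorization, *Appl. Comput. Harmon. Anal.* 34 (2013); arXiv:1108.4412.

[11] P. Turán, On an extremal problem in graph theory (in Hungarian), *Mat. Fiz. Lapok* 48 (1941), 436–452.
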